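\documentclass[preprint,titlepage,nobibnotes,nofootinbib]{revtex4-2}
\usepackage{amsthm}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage{braket}
\usepackage{hyperref}

\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\spn}{span}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vp}{\bm{p}}
\newcommand{\vd}{\bm{d}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vxi}{\bm{\xi}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Adders of Sublinear Depth Need $(3-o(1))n$ AND Gates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When XOR gates are free, the serial adder for $n$-bit integers uses $n$ AND gates, and the best parallel adders use about $3n$. We prove that this factor of three is unavoidable. Every circuit of binary AND gates and free XOR and NOT gates that adds exactly in AND-depth $D$ has at least $3n-\min\{D(D+3)/2,\ 5n^{2/3}D^{1/3}\}$ AND gates. Hence the adders obtained from zero-deficiency prefix circuits of logarithmic depth are optimal among all such circuits, up to $O(\log^2 n)$ gates. For the comparison of two integers we obtain the exact trade-off, $2n-D$ gates for every feasible $D\leq n$. For division-free arithmetic circuits that evaluate a first-order linear recurrence we prove that $3n-2D$ multiplications are needed, which is tight from depth about $1.44\log(n)$ to depth $n$. As an application, $3n$ is the optimal leading term of the Toffoli count of out-of-place quantum adders of Toffoli depth between $\log(n)+\omega(1)$ and $o(n)$, among those built from classical reversible gates and measurement-based uncomputation.
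\end{abstract}

\maketitle

\section{Introduction}

The sum of two $n$-bit integers with digits $a_1,\ldots,a_n$ and $b_1,\ldots,b_n$, least significant first, is determined by its carries $c_1,\ldots,c_n$. Over $\FF_2$, put $a_0=0$, $p_i=a_i+b_i$, $d_i=a_i+a_{i-1}$ and $z_i=c_i+a_i$. The carry rule then becomes a first-order linear recurrence:
\begin{align}
    z_0=0,\qquad z_i=p_i\,(z_{i-1}+d_i)=\sum_{j\leq i}d_j\,p_jp_{j+1}\cdots p_i,\qquad 1\leq i\leq n.
    \label{eq:recurrence}
\end{align}
Up to linear maps, adding is the same task as computing $z_1,\ldots,z_n$ from $(\vp,\vd)$. In several applications linear maps are cheap and the products dominate the cost. In secure computation, the number of AND gates governs communication and the AND-depth governs the number of rounds \cite{schneider2013}. On fault-tolerant quantum computers, the corresponding resources are the Toffoli count and the Toffoli depth \cite{gidney2018,gidney2020}. Over the reals, Eq.~\eqref{eq:recurrence} is the scan used in state-space language models \cite{gu2024}.

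We use the standard model for these costs. A \emph{circuit} consists of product gates $g=uv$ arranged in levels $1,\ldots,D$, some of which may be empty. The \emph{operands} $u,v$ of a gate are affine combinations of the inputs and of gates in earlier levels. The outputs are affine combinations of the inputs and all gates. The \emph{size} $S$ is the number of gates and $D$ is the \emph{depth}. In a \emph{Boolean} circuit the wires carry functions over $\FF_2$, so that $x^2=x$. In an \emph{arithmetic} circuit they carry formal polynomials over a field. Fan-out is unrestricted.

Evaluating Eq.~\eqref{eq:recurrence} serially gives $S=D=n$, and this size is optimal because the carries are linearly independent modulo affine functions; see \cite{boyar2000}. Logarithmic depth is obtained from prefix circuits \cite{ladner1980,brent1982}. Snir \cite{snir1986} proved that size plus depth is at least $2n-2$ for a prefix circuit on $n$ inputs, and the circuits that attain this bound have \emph{zero deficiency}. Zhu, Cheng, and Graham \cite{zhu2006} found the least depth at which they exist. Sobczyk and Zouzias \cite{sobczyk2025} derived zero-deficiency circuits of fan-out three from a Kronecker decomposition, and used them to build quantum adders with $O(n)$ Toffoli gates. The smallest constant in such a count that we know of is that of Gidney's block lookahead adder \cite{gidney2020}, which uses $(3+o(1))n$ Toffoli gates out of place. In his estimates, the extra Toffoli gates help to keep serial adders the cheaper choice for registers of hundreds or thousands of bits.

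The two halves of \cite{sobczyk2025} suggest a question: does zero deficiency make an adder optimal? Snir's inequality does not answer it, since an adder need not be a prefix circuit. It may use linear maps, cancellations and Boolean identities at no charge. The trade-offs of Hyafil and Kung \cite{hyafil1977} and of Snir \cite{snir1986} for recurrences count the linear operations too. Bounds on the number of products alone, such as the degree bound of Schnorr \cite{schnorr1989} and its multi-output version by Find and Boyar \cite{find2014}, ignore depth, so for addition they cannot exceed $n$. AND-depth has been optimized heuristically \cite{haner2020}, but we know of no earlier result that excludes an adder with $n+o(n)$ AND gates and logarithmic depth.

\begin{table*}[htb]
\centering
\caption{Number of products at depth $D\leq n$. The upper bounds come from prefix circuits. They hold for $D\geq\log(n+1)$ in the second row, and for $D\geq 1.441\log(n)+O(1)$ in the other rows.}
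\label{table:results}
\footnotesize
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lllll}
\hline
Problem & Circuits & Upper bound & Lower bound & Proof\\
\hline\hline
Prefix ANDs & Boolean & $2n-2-D$ & $2n-2-D$ & Thm.~\ref{theorem:snir}\footnote{In this row $D\leq n-1$.}\\
Comparison & Boolean & $2n-D$ & $2n-D$ & Thm.~\ref{theorem:comparison}\\
Addition & Boolean & $3n-2D$ & $3n-D(D+3)/2$ & Thm.~\ref{theorem:shallow}\\
Addition & Boolean & $3n-2D$ & $3n-5n^{2/3}D^{1/3}$ & Thm.~\ref{theorem:sublinear}\\
Linear recurrence & arithmetic & $3n-2D$ & $3n-2D$ & Thm.~\ref{theorem:arithmetic}\\
\hline
\end{tabular}
\end{table*}

\paragraph{Contributions.}
We show that no circuit in this model improves on prefix circuits by more than lower-order terms. The bounds are collected in Table~\ref{table:results}. The main consequences are the following.
\begin{itemize}
    \item Every exact Boolean adder of depth $o(n)$ has $(3-o(1))n$ AND gates or more. Any unbounded speed-up over the serial adder therefore triples the cost.
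    \item At logarithmic depth, zero-deficiency adders are optimal up to $O(\log^2 n)$ gates. For $n=2048$ and $D=15$, the minimum size lies between $6009$ and $6114$.
    \item Among arithmetic circuits over any field, zero-deficiency circuits are exactly optimal.
\end{itemize}
Section~\ref{section:quantum} transfers the Boolean bounds to quantum adders built from classical reversible gates and measurement-based uncomputation.

The proofs start from two classical ideas: removing a gate by substituting for a variable \cite{pan1966}, and following the degree as gates are removed \cite{schnorr1989}. Each gives about $n$ gates, and so does the independence of the outputs. Our task is to show that in a shallow circuit these three groups of gates are almost disjoint, although in the serial adder they coincide.

\paragraph{Notation.}
Vectors are in bold font and logarithms have base two. An input is $\vx=(\vp,\vd)\in\FF^{2n}$, and $p_i,d_i$ are the variables at \emph{position} $i$. The subspace $E_m$ consists of the vectors that vanish at positions $1,\ldots,m$. Level $t$ has $S_t$ gates, and $V_t$ is the linear span of $1$, the inputs, and the gates in levels $1,\ldots,t$. Let $Z=\spn\{z_1,\ldots,z_n\}$. For $\zeta=\sum_i\gamma_iz_i$ we write $\tp(\zeta)=\max\{i:\gamma_i\neq0\}$, with $\tp(0)=0$. We put
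\begin{align*}
    Z_t=Z\cap V_t,\qquad m_t=\max_{\zeta\in Z_t}\tp(\zeta),\qquad N_t=S_t-(\dim Z_t-\dim Z_{t-1})\geq0 .
\end{align*}
Note that $Z_0=0$. The \emph{excess} of a circuit is $N=\sum_tN_t=S-\dim Z_D$. An \emph{adder} is a Boolean circuit with $Z_D=Z$, so it has $S=n+N$. The degree of a function on an affine subspace is taken in any affine coordinates of that subspace, and the zero function has degree $-\infty$. If $w$ is affine there, $\vec w$ denotes its linear part.

\section{Adders from prefix circuits}

We first record the upper bounds. The constructions are the usual ones, and we only count their products. By \cite{zhu2006}, there is a prefix circuit on $n+1$ inputs with depth
\begin{align*}
    D_0(n):=\min\{t:\mathrm{Fib}(t)\geq n+2\}-3\leq1.441\log(n)+O(1)
\end{align*}
and $2n-D_0(n)$ nodes, where $\mathrm{Fib}(1)=\mathrm{Fib}(2)=1$. By \cite{ladner1980}, for $0\leq k\leq\log(n)$ there is one with depth $\lceil\log(n+1)\rceil+k$ and at most $2(1+2^{-k})(n+1)$ nodes.

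\begin{proposition}\label{prop:upper}
Over every field there are arithmetic circuits of depth $D$ that compute:
\begin{enumerate}
    \item[(a)] $z_1,\ldots,z_n$ with at most $3n-2D$ gates, if $D_0(n)\leq D\leq n$;
    \item[(b)] $z_1,\ldots,z_n$ with at most $(3+o(1))n$ gates, if $D-\log(n)\to\infty$;
    \item[(c)] $z_n$ with at most $2n-D$ gates, if $\log(n+1)\leq D\leq n$.
\end{enumerate}
\begin{proof}
Put $d_{n+1}=0$. Let $\phi_0$ be the constant map with value $d_1$, and let $\phi_i(h)=p_ih+d_{i+1}$. Then $\phi_i\circ\cdots\circ\phi_0$ is the constant $z_i+d_{i+1}$. Composing two affine maps takes two parallel products, or one if the inner map is constant. A prefix circuit with $\sigma$ nodes therefore gives at most $2\sigma-n$ gates. This proves (b), and (a) for $D=D_0(n)$.

As $n'$ decreases from $n$ to $1$, the quantity $D_0(n')+n-n'$ takes every value from $D_0(n)$ to $n$. Choose $n'$ so that it equals $D$. Use the construction above for the first $n'$ positions and continue serially. The size is at most $3n'-2D_0(n')+n-n'=3n-2D$.

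For (c), split $\phi_1,\ldots,\phi_n$ into $D$ consecutive blocks of lengths $1\leq n_t\leq2^{t-1}$. Compose block $t$ in a balanced tree, with $2(n_t-1)$ gates in the first $t-1$ levels. Apply the result to the running value with one gate in level $t$.
\end{proof}
\end{proposition}

\section{Affine restrictions}

In this section we develop the tools for the lower bounds. The basic step is to fix one operand of a gate, which makes the gate affine at the price of at most one dimension. As a first example, this extends Snir's inequality to circuits with free XOR gates.

\begin{theorem}\label{theorem:snir}
A Boolean circuit that computes $\pi_i=x_1\cdots x_i$ for all $i\leq n$ satisfies $S+D\geq2n-2$.
\begin{proof}
Let $\Pi_t=V_t\cap\spn\{\pi_2,\ldots,\pi_n\}$ and $o_t=\dim\Pi_t-\dim\Pi_{t-1}$, so that $\sum_to_t=n-1$. Suppose that $V_{t-1}$ is affine on an affine subspace $A$ that contains the all-ones point $\bm1$. At most $S_t-o_t$ gates of level $t$ suffice to span $V_t$ modulo $V_{t-1}+\Pi_t$. Shrink $A$ by fixing one operand of each of them to its value at $\bm1$.

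On $A$, every element of $V_t$ now has degree at most two, and equals an affine function plus a combination of the $\pi_i$. The $\pi_i$ are indicators of nested nonempty affine subspaces of $A$, and the degree of such an indicator is its codimension. Hence only indicators of codimension at most two survive in these combinations, and at most one has codimension exactly two. If there is one, intersect $A$ with a hyperplane that contains its support. All of $V_t$ is then affine, and we have lost at most $S_t-o_t+1$ dimensions.

At the end $\pi_n$, the indicator of a single point, is affine on $A$. Thus $\dim A\leq1$, which gives $n-1\leq S-(n-1)+D$.
\end{proof}
\end{theorem}

We return to Eq.~\eqref{eq:recurrence}. Up to and including Lemma~\ref{lemma:sheets}, the circuit is either Boolean or arithmetic over an infinite field, so in both cases its wires can be treated as functions.

\begin{lemma}\label{lemma:essential}
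For each level $t$ there are a set $G_t$ of at most $N_t+1$ of its gates and an element $\zeta_t\in Z$ such that
\begin{align*}
    \zeta_t\in V_{t-1}+\spn G_t,\qquad V_t\subseteq V_{t-1}+\spn G_t+\spn\{z_i:i\leq\tp(\zeta_t)\}.
\end{align*}
\begin{proof}
The quotient $V_t/(V_{t-1}+Z_t)$ has dimension at most $N_t$. Choose gates of level $t$ that form a basis of it. Every other gate $g$ of the level equals some $\zeta_g\in Z_t$ modulo $V_{t-1}$ and the chosen gates. Add a gate $g$ that maximizes $\tp(\zeta_g)$, and set $\zeta_t=\zeta_g$. If there is no other gate, set $\zeta_t=0$.
\end{proof}
\end{lemma}

\paragraph{Cuts and cells.}
Let $A$ be an affine subspace of inputs, with direction space $U$. For $0\leq m\leq n$ we define
\begin{align*}
    U_m=U\cap E_m,\qquad W_m=\{(\vp,\vd)\in U_m:\vp=\bm0\},\qquad K_m=\{\vp:(\vp,\vd)\in U_m\},
\end{align*}
and $k_m=\dim K_m$. Then $\dim U_m=k_m+\dim W_m$. An \emph{$m$-slice} of $A$ is a coset of $U_m$ contained in $A$.

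Suppose that both operands of a gate $g=uv$ are affine on $A$. The spaces $W_m$ are nested, so we can name the operands in such a way that
\begin{align}
    \text{for every } m,\quad \vec u|_{W_m}=0\ \text{ implies }\ \vec v|_{W_m}=0 .
    \label{eq:rule}
\end{align}
Ties are broken by a fixed rule. To \emph{cut} $g$ is to replace $A$ by a nonempty set $A\cap\{u=r\}$, where $r$ is a constant. On this set $g=rv$ is affine.

Now suppose that $V_{t-1}$ is affine on $A$, and cut several gates of level $t$ in a fixed order. All their operands are affine on $A$ from the start. Hence the resulting direction space $\hat U$ does not depend on the constants $r$ chosen in this level, and every coset of $\hat U$ in $A$ results from some choice of them. A hat will always mark an object after the cuts. A \emph{$t$-cell} is an affine subspace obtained from the whole space by cutting all gates of levels $1,\ldots,t$ in order. On a $t$-cell, $V_t$ is affine and $V_{t+1}$ has degree at most two.

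\paragraph{Sheets.}
To control $W_m$ we need larger sets, on which $\vp$ is still free. A \emph{sheet} is a pair $(B,W)$, where $W$ is a space of vectors with $\vp=\bm0$, and $B$ is a union of cosets of $W$ in which every value of $\vp$ occurs. A function $w$ is \emph{split} on the sheet if there is a linear form $\vec w$ on $W$ with
\begin{align*}
    w(\vx+\ve)=w(\vx)+\vec w(\ve)\qquad\text{for all }\vx\in B,\ \ve\in W.
\end{align*}
The split functions form a linear space, and they remain split when $B$ and $W$ shrink.

\begin{lemma}\label{lemma:sheets}
Let $(B,W)$ be a sheet.
\begin{enumerate}
    \item[(a)] If the operands of a gate $g$ are split, then $g$ is split on a sheet $(\hat B,\hat W)$ with $\hat B\subseteq B$ and with $\hat W$ of codimension at most one in $W$. If moreover $A\subseteq B$, $W=W_m$, and $\hat A$ is obtained from $A$ by cutting $g$, we can take $\hat A\subseteq\hat B$ and $\hat W=\hat W_m$.
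    \item[(b)] If $\zeta\in Z$ is split and $l=\tp(\zeta)$, then $W\subseteq E_l$. In particular $z_1,\ldots,z_l$ are split, and $W=0$ if $l=n$.
\end{enumerate}
\begin{proof}
(a) If $\vec u$ and $\vec v$ both vanish on $W$, then $g$ is already split. Otherwise let $\vec u\neq0$ on $W$, take any constant $r$, and put $\hat B=B\cap\{u=r\}$ and $\hat W=W\cap\ker\vec u$. The set $\hat B$ meets every coset of $W$ in $B$, so this is a sheet, and $g=rv$ is split on it. If $A\subseteq B$ and $W=W_m$, the linear parts on $A$ and on the sheet agree on $W$. By Eq.~\eqref{eq:rule} we can then use the operand $u$ and the constant $r$ of the cut.

(b) Let $\zeta=\sum_i\gamma_iz_i$ and $\ve=(\bm0,\vd')\in W$. The difference $\zeta(\vx+\ve)-\zeta(\vx)=\zeta(\vp,\vd')$ takes the same value for all $\vp$. It is multilinear in $\vp$, and for $j\leq l$ the coefficient of $p_j\cdots p_l$ is $\gamma_ld'_j$. Hence $d'_1=\cdots=d'_l=0$.
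\end{proof}
\end{lemma}

Starting from the whole space, part (a) shows that for every $t$-cell and every $m$, the space $V_t$ is split on some sheet $(B,W_m)$.

\paragraph{The degree.}
The next lemma is where depth enters. Each dimension lost by $K_m$ may lower the degree by one. All the other cuts of a level, however many, lower it by at most one in total.

\begin{lemma}\label{lemma:degree}
Consider a Boolean circuit and a function $H$ that is affine in $\vd$ for each fixed $\vp$. For every $m$-slice $\Sigma$ of a $t$-cell, $t<D$, there is a $(t+1)$-cell with an $m$-slice $\hat\Sigma\subseteq\Sigma$ such that
\begin{align*}
    \deg H|_{\hat\Sigma}-\hat k_m\ \geq\ \deg H|_{\Sigma}-k_m-1 .
\end{align*}
\begin{proof}
The space $U'=\hat U_m+W_m$ has codimension $c=k_m-\hat k_m$ in $U_m$. The indicators of its cosets in $\Sigma$ have degree $c$. Expanding $H$ over these cosets shows that on one of them, $\Sigma'$, we have $\deg H|_{\Sigma'}\geq\deg H|_\Sigma-c$.

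Write $U'=\hat U_m\oplus\spn\{\ve_1,\ldots,\ve_l\}$ with independent $\ve_i\in W_m$, and let $\vx$ range over one coset of $\hat U_m$ in $\Sigma'$. Since $H$ is affine in $\vd$,
\begin{align*}
    H\Big(\vx+\sum_i\lambda_i\ve_i\Big)=H(\vx)+\sum_i\lambda_i\big(H(\vx+\ve_i)+H(\vx)\big).
\end{align*}
So one of the functions $H(\vx),H(\vx+\ve_1),\ldots,H(\vx+\ve_l)$ has degree at least $\deg H|_{\Sigma'}-1$. It is the restriction of $H$ to a coset $\hat\Sigma$ of $\hat U_m$, and $\hat\Sigma+\hat U$ is a $(t+1)$-cell.
\end{proof}
\end{lemma}

These tools already settle comparison. The predicate $a>b$ is the last carry in the addition of $a$ and the bitwise complement of $b$, so it is equivalent to $z_n$. As $z_n$ has degree $n+1$, it needs depth at least $\log(n+1)$.

\begin{theorem}\label{theorem:comparison}
For $\log(n+1)\leq D\leq n$, the minimum size of a Boolean circuit of depth $D$ that compares two $n$-bit integers is exactly $2n-D$.
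\begin{proof}
The upper bound is Proposition~\ref{prop:upper}(c). On the whole space, $\deg z_n-k_0=1$. Applying Lemma~\ref{lemma:degree} $D$ times with $m=0$ gives a $D$-cell on which $\deg z_n-k_0\geq1-D$. There $z_n$ is affine, so $k_0\leq D$. Also $W_0=0$ by Lemma~\ref{lemma:sheets}. The cell thus has dimension at most $D$, and it was obtained by $S$ cuts from a space of dimension $2n$.
\end{proof}
\end{theorem}

\section{Lower bounds for adders}

All circuits in this section are Boolean. We would like to add the $n$ outputs to the $2n-D$ gates of Theorem~\ref{theorem:comparison}. The obstacle is that a gate that produces a low carry may also help to produce a high one. We avoid it by removing positions from the most significant end, together with the gates that we charge to them.

Let $\nu(n,D)$ be the minimum excess of a circuit of depth $D$ on $n$ positions with $m_D=n$. We put $\nu(0,D)=0$, and $\nu(n,D)=\infty$ if there is no such circuit. Every adder satisfies $S\geq n+\nu(n,D)$.

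\begin{lemma}\label{lemma:removal}
Consider a circuit with $m_D=n$. Let $t<D$ and $m=m_t$. Then $N\geq\nu(m,t)$, and for every $t$-cell,
\begin{align}
    N\ \geq\ \nu(m,t)+2(n-m)-k_m-(D-t).
    \label{eq:removal}
\end{align}
\begin{proof}
Both claims follow from the two inequalities
\begin{align}
    \sum_{s\leq t}N_s\geq\nu(m,t)+2(n-m)-\dim U_m,\qquad\sum_{s>t}(N_s+1)\geq\dim W_m,
    \label{eq:two_parts}
\end{align}
since $\dim U_m=k_m+\dim W_m\leq2(n-m)$.

For the second inequality, start from a sheet $(B,W_m)$ on which $V_t$ is split. For $s=t+1,\ldots,D$, apply Lemma~\ref{lemma:sheets}(a) to the gates of $G_s$. This costs at most $N_s+1$ dimensions and splits $\zeta_s$. By Lemmas~\ref{lemma:essential} and \ref{lemma:sheets}(b), it splits all of $V_s$. Since $m_D=n$, no dimension is left at the end.

For the first inequality we build a circuit $C'$ of depth $t$ on the variables $\vxi$ at positions $1,\ldots,m$. We follow the cuts that produced the cell, one gate at a time. We maintain a subspace $T$ of the current space $U_m$, and a map $f$ from the values of $\vxi$ to $E_m$, with the following property. For every affine combination $w$ of the inputs and the gates cut so far,
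\begin{align}
    w\big(\vxi,f(\vxi)+\ve\big)=w'(\vxi)+\vec w(\ve)\qquad\text{for all }\vxi\text{ and all }\ve\in T,
    \label{eq:substitution}
\end{align}
where $C'$ computes $w'$, and $\vec w$ is the linear part of $w$ on the current affine subspace. Initially $T=E_m$, $f=0$, and $C'$ has no gates. Let the next gate be $g=uv$ in level $s$, cut by $u=r$, so that $\vec g=r\vec v$ after the cut.
\begin{enumerate}
    \item If $\vec u$ and $\vec v$ vanish on $T$, add the gate $g'=u'v'$ to level $s$ of $C'$.
    \item If $\vec u(\ve_0)=1$ for some $\ve_0\in T$, replace $f$ by $f+(u'+r)\ve_0$ and $T$ by $T\cap\ker\vec u$. Each $w'$ becomes $w'+\vec w(\ve_0)(u'+r)$. Now $u=r$ at all points of Eq.~\eqref{eq:substitution}, so $g=rv$ there, and no gate is needed.
    \item Otherwise $\vec u$ vanishes on $T$ and $\vec v$ does not. Proceed as in case 2, with $v$ and $0$ in place of $u$ and $r$. Then $g=0$ at all points of Eq.~\eqref{eq:substitution}, and $\vec g=0$ on the new $T$. Again no gate is needed.
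\end{enumerate}
In each case Eq.~\eqref{eq:substitution} extends to $g$, and $T$ stays inside $U_m$ because $\vec u$ vanishes on it. The updates made during level $s$ add only constants and functions $u'$ or $v'$ with $u,v\in V_{s-1}$. By induction, $w'$ is therefore computed within $s-1$ levels of $C'$ whenever $w\in V_{s-1}$, so the levels of $C'$ are valid.

Every gate is either copied to $C'$ or lowers $\dim T$ by one. Hence $C'$ has at most $\sum_{s\leq t}S_s-2(n-m)+\dim U_m$ gates. The elements of $Z_t$ depend only on $\vxi$, so $C'$ computes all of them, including one with top index $m$. Subtracting $\dim Z_t$ from the size of $C'$ gives the first inequality of Eq.~\eqref{eq:two_parts}.
\end{proof}
\end{lemma}

\begin{theorem}\label{theorem:shallow}
Every Boolean adder of depth $D$ for $n$-bit integers has size $S\geq3n-D(D+3)/2$.
\begin{proof}
We show $\nu(n,D)\geq2n-D(D+3)/2$ by induction on $D$. This is clear if $n=0$ or $D=0$. Take a circuit with $m_D=n$ and put $m=m_{D-1}$. If $m=n$, use $N\geq\nu(n,D-1)$.

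Otherwise choose $\zeta\in Z_D$ with $\tp(\zeta)=n$. On the $m$-slice $E_m$ of the whole space, $\zeta$ has degree $n-m+1$, and $k_m=n-m$. By Lemma~\ref{lemma:degree}, some $(D-1)$-cell has an $m$-slice on which $\deg\zeta-k_m\geq1-(D-1)$. On this cell $\deg\zeta\leq2$, so $k_m\leq D$. Eq.~\eqref{eq:removal} gives $N\geq\nu(m,D-1)+2(n-m)-(D+1)$, which completes the induction.
\end{proof}
\end{theorem}

\paragraph{Identifying the loss.}
The proof above pays for all $D$ levels each time it removes a block of positions, so it gives $(3-o(1))n$ only for $D=o(\sqrt n)$. To do better we follow a shrinking window of high positions. Either the circuit has already done most of the work for the current window, or we can pass to a smaller window and recover the degree lost so far.

Fix a circuit with $m_{D-1}<m_D=n$, and $\zeta=\sum_i\gamma_iz_i\in Z_D$ with $\gamma_n=1$. Put $F=\sum_{i>m_{D-1}}\gamma_iz_i$. For $m\leq m_{D-1}$, Eq.~\eqref{eq:recurrence} gives
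\begin{align}
    F=F_m+Y_m\,z_m,\qquad Y_m=\sum_{i>m_{D-1}}\gamma_i\,p_{m+1}\cdots p_i,
    \label{eq:window}
\end{align}
where $F_m$ depends only on the positions above $m$ and has degree at most $n-m+1$.

For a linear space $L$, let $\partial_LH(\vx)=\sum_{\ve\in L}H(\vx+\ve)$. This is an iterated finite difference. Thus $\partial_{L'\oplus L''}=\partial_{L''}\partial_{L'}$, and if $\partial_LH(\vx)\neq0$ then $H$ has degree at least $\dim L$ on every affine subspace containing $\vx+L$. We call a cell \emph{$m$-hard} if, for every complement $L$ of $W_m$ in $U_m$, the function $\partial_LF$ is nonzero at some point of the cell.

\begin{lemma}\label{lemma:hard}
Let $m\leq m_{D-1}$ and $t\leq t'\leq D-1$.
\begin{enumerate}
    \item[(a)] The whole space is $m$-hard.
    \item[(b)] If $m=m_{D-1}$ and some $t$-cell is $m$-hard, then some $(D-1)$-cell has $k_m\leq2+(D-1-t)$.
    \item[(c)] Let $m<m'\leq m_{D-1}$ and $\ell'=n-m'$. If some $t$-cell is $m$-hard, then some $t'$-cell is $m'$-hard or has $k_m\leq2\ell'+1+(t'-t)$.
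\end{enumerate}
\begin{proof}
(a) A complement $L$ projects bijectively onto the space of all $(p_{m+1},\ldots,p_n)$. Flipping $d_{m+1}$ changes $F$ by $Y_m$, so it changes $\partial_LF$ by $\partial_LY_m=\gamma_n=1$.

(b) On some $m$-slice of the hard cell, $\deg F\geq k_m$. By Lemma~\ref{lemma:degree}, some $(D-1)$-cell has an $m$-slice on which $\deg F\geq k_m-(D-1-t)$. On this slice $F-\zeta$ is constant and $\deg\zeta\leq2$.

(c) To each cell we attach the function $H=z_{m'}\cdot\partial_{K_{m'}}Y_{m'}$. It depends only on the direction space of the cell, and it is linear in $\vd$. Let $L'$ be any complement of $W_{m'}$ in $U_{m'}$. It projects bijectively onto $K_{m'}$, and its translations fix $z_{m'}$. So Eq.~\eqref{eq:window} gives
\begin{align}
    \partial_{L'}F=H+\partial_{L'}F_{m'},\qquad\deg\partial_{L'}F_{m'}\leq\ell'+1 .
    \label{eq:H}
\end{align}

If the given $t$-cell has $k_m\leq2\ell'+1$, then so does every $t'$-cell obtained from it. Assume that $k_m>2\ell'+1$. Since $L'\cap W_m=0$, we can extend $L'$ to a complement $L'\oplus L''$ of $W_m$ in $U_m$. By hardness, there is an $m$-slice $\Sigma$ on which $\partial_{L'}F$ has degree at least $\dim L''\geq k_m-\ell'>\ell'+1$. By Eq.~\eqref{eq:H},
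\begin{align*}
    \deg H|_\Sigma-k_m\geq-\ell' .
\end{align*}

We now advance one level. The next direction space $\hat U$, and hence the next function $\hat H$, is determined before the constants of the cuts are chosen. The space $K_{m'}$ is a union of cosets of $\hat K_{m'}$. Lifting coset representatives to $U_{m'}$, we see that $H$ is a sum of translates of $\hat H$ by vectors of $U_{m'}\subseteq U_m$. These translations preserve $\Sigma$, so $\deg\hat H|_\Sigma\geq\deg H|_\Sigma$. Applying Lemma~\ref{lemma:degree} to $\hat H$, we obtain a next cell and slice for which $\deg H|_\Sigma-k_m$ has decreased by at most one.

After $t'-t$ levels we have $\deg H|_\Sigma\geq k_m-\ell'-(t'-t)$. If now $k_m>2\ell'+1+(t'-t)$, then $\deg H|_\Sigma>\ell'+1$. By Eq.~\eqref{eq:H}, $\partial_{L'}F$ is then nonzero on $\Sigma$ for every complement $L'$, so the cell is $m'$-hard.
\end{proof}
\end{lemma}

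\begin{theorem}\label{theorem:sublinear}
Every Boolean adder of depth $D$ for $n$-bit integers has size $S\geq3n-5n^{2/3}D^{1/3}$.
\begin{proof}
Fix $0<\varepsilon<2/3$. We show by induction on $D$ that, for all $n$,
\begin{align}
    \nu(n,D)\geq(2-3\varepsilon)n-2D/\varepsilon^2 .
    \label{eq:induction}
\end{align}
The theorem follows with $\varepsilon=(D/n)^{1/3}$. If this value is at least $2/3$, the theorem follows from $S\geq n$ instead.

Eq.~\eqref{eq:induction} is clear if $n=0$ or $D=0$. Take a circuit with $m_D=n$ and put $\ell_t=n-m_t$. If $\ell_t\leq(D-t)/\varepsilon^2$ for some $t<D$, then $N\geq\nu(m_t,t)$ and the induction hypothesis give the claim. We may thus assume that
\begin{align}
    D-t<\varepsilon^2\ell_t\qquad\text{for all }0\leq t<D .
    \label{eq:sparse}
\end{align}
In particular $m_{D-1}<n$, and $\varepsilon\ell_t>1$ for all $t<D$.

We choose a decreasing sequence of times, starting from $D-1$. After choosing $t$, choose the largest $s<t$ with $\ell_s\geq\ell_t/\varepsilon$, and stop if there is none. List the chosen times as $t_1<\cdots<t_J=D-1$, and put $t_0=0$. Then
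\begin{align}
    \ell_{t_{j+1}}\leq\varepsilon\ell_{t_j}\quad(1\leq j<J),\qquad D-t_{j-1}\leq1+\varepsilon\ell_{t_j}\quad(1\leq j\leq J).
    \label{eq:times}
\end{align}
The first inequality holds by construction. For the second, apply Eq.~\eqref{eq:sparse} at $t=t_{j-1}+1$ if $j\geq2$, and at $t=0$ if $j=1$. In both cases $\ell_t<\ell_{t_j}/\varepsilon$.

By Lemma~\ref{lemma:hard}(a), the $t_0$-cell is $m_{t_1}$-hard. Suppose that some $t_{j-1}$-cell is $m_{t_j}$-hard. If $j<J$, apply Lemma~\ref{lemma:hard}(c) with $m=m_{t_j}$, $m'=m_{t_{j+1}}$ and $t'=t_j$. If it gives an $m'$-hard cell, continue with $j+1$, and otherwise stop. If $j=J$, apply Lemma~\ref{lemma:hard}(b) and stop.

When we stop, write $m=m_{t_j}$ and $\ell=\ell_{t_j}$. In either case we have a $t_j$-cell with $k_m\leq2\varepsilon\ell+1+t_j-t_{j-1}$. By Eq.~\eqref{eq:times}, $k_m+(D-t_j)\leq3\varepsilon\ell+2$. Eq.~\eqref{eq:removal} and the induction hypothesis now give
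\begin{align*}
    N\geq\nu(m,t_j)+(2-3\varepsilon)\ell-2\geq(2-3\varepsilon)n-2t_j/\varepsilon^2-2 .
\end{align*}
Since $t_j\leq D-1$, this proves Eq.~\eqref{eq:induction}.
\end{proof}
\end{theorem}

Together with Proposition~\ref{prop:upper}(b), this determines the cost of parallel addition.

\begin{corollary}\label{corollary:main}
If $D-\log(n)\to\infty$ and $D=o(n)$, then the minimum number of AND gates in a Boolean adder of depth $D$ is asymptotic to $3n$.
\end{corollary}

\section{Linear recurrences}

For arithmetic circuits we can choose the constants of the cuts generically, and the error terms disappear. Over $\FF_2$, the next theorem covers every adder whose correctness is a polynomial identity in $(\vp,\vd)$.

\begin{theorem}\label{theorem:arithmetic}
Over any field, an arithmetic circuit (without division) that computes the polynomials $z_1,\ldots,z_n$ satisfies $S+2D\geq3n$. For $D_0(n)\leq D\leq n$, the minimum size is exactly $3n-2D$.
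\begin{proof}
By Proposition~\ref{prop:upper}(a), only the inequality needs proof. After extending the field, we may assume that it is infinite. Take $G_t$ and $\zeta_t$ from Lemma~\ref{lemma:essential}. Let $Q$ be the product of $p_1,\ldots,p_n$ and of the nonzero polynomials
\begin{align}
    \sum_{i\geq l}\gamma_i\,p_{l+1}\cdots p_i,\qquad\text{where }\ \zeta_t=\sum_i\gamma_iz_i,\quad 1\leq t\leq D,\quad1\leq l\leq\tp(\zeta_t).
    \label{eq:factors}
\end{align}
Call an affine subspace \emph{generic} if $Q$ does not vanish identically on it. On a generic subspace, if $\deg z_{i-1}\geq2$, then the leading form of $z_i$ is the product of the leading forms of $p_i$ and $z_{i-1}$.

We claim that if $\zeta_t$ is affine on a generic subspace, then so is every $z_i$ with $i\leq\tp(\zeta_t)$. Otherwise let $\delta\geq2$ be the largest of their degrees, and let $z_l$ be the first to attain it. Then $p_i$ is constant for $l<i\leq\tp(\zeta_t)$. The part of degree $\delta$ of $\zeta_t$ is the leading form of $z_l$ times the factor in Eq.~\eqref{eq:factors}, which is a nonzero constant. This is a contradiction.

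We construct generic subspaces $A_0\supseteq\cdots\supseteq A_D$, where $A_0$ is the whole space, such that $V_t$ is affine on $A_t$ and split on a sheet $(B,W_0)$ with $A_t\subseteq B$. In level $t$ we cut only the gates of $G_t$, which gives a direction space $\hat U$. For each $i$, the points $\vx\in A_{t-1}$ such that $z_i$ is affine on $\vx+\hat U$ form an algebraic set. We choose $\vx$ with $Q(\vx)\neq0$ outside those of these sets that are proper, and put $A_t=\vx+\hat U$. By Lemma~\ref{lemma:essential} and the claim, $V_t$ is affine on $A_t$. By Lemmas~\ref{lemma:essential} and \ref{lemma:sheets}, it is split on a suitable sheet. At the end $W_0=0$, so
\begin{align}
    2n-k_0=2n-\dim A_D\leq\sum_t|G_t|\leq N+D .
    \label{eq:arithmetic}
\end{align}

It remains to show that $k_0\leq D$. Let $j_t$ be the largest $j$ such that $z_1,\ldots,z_j$ are affine on $A_t$. Then $0=j_0\leq\cdots\leq j_D=n$. It suffices to prove that at most one $p_i$ with $j_{t-1}<i\leq j_t$ is nonconstant on $A_t$.

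Suppose that there are two, $p_i$ and $p_{i'}$ with $i<i'$. Write $z_{i'}=p_{i'}h$, where $h=z_{i'-1}+d_{i'}$. By the choice of $\vx$, the polynomial $z_{i'}$ is affine on every coset of $\hat U$ in $A_{t-1}$. As $p_{i'}$ is nonconstant on these cosets, $h$ is constant on each of them. So $h|_{A_{t-1}}$ is a polynomial in linear forms that vanish on $\hat U$, and the same holds for every factor of its leading form.

On the other hand, let $j=j_{t-1}$. On $A_{t-1}$, the polynomial $z_{j+1}=p_{j+1}(z_j+d_{j+1})$ has degree exactly two. The leading form of $h$ is therefore the product of the leading forms of $z_j+d_{j+1}$ and of $p_{j+1},\ldots,p_{i'-1}$. One of these factors is $\vec p_i$, which does not vanish on $\hat U$. This contradiction shows that $k_0\leq D$, and Eq.~\eqref{eq:arithmetic} gives $S=n+N\geq3n-2D$.
\end{proof}
\end{theorem}

\section{Quantum adders}
\label{section:quantum}

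We now apply the Boolean bounds to quantum circuits. The \emph{Toffoli count} is the number of Toffoli gates, and the \emph{Toffoli depth} is the largest number of them on a path through the circuit. We call a quantum circuit \emph{basis-preserving} if its ancillas start in computational basis states and it uses only the following operations:
\begin{description}
    \item[Gates] NOT, CNOT, Toffoli, and arbitrary diagonal unitaries.
    \item[Erasures] Measurement of one qubit in the $X$ basis, followed by a reset to $\ket0$. Later operations may depend on the outcome.
\end{description}
At the level of Toffoli gates, this class contains the reversible adders of \cite{draper2006,sobczyk2025,nie2026} and the adders with measurement-based uncomputation of \cite{gidney2018,gidney2020}.

\begin{theorem}\label{theorem:quantum}
A basis-preserving circuit of Toffoli depth $D$ that adds two $n$-bit integers exactly has Toffoli count at least
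\begin{align*}
    3n-\min\big\{D(D+3)/2,\ 5n^{2/3}D^{1/3}\big\},
\end{align*}
for every sequence of measurement outcomes. This holds in place or out of place, with any number of ancillas and any garbage. Conversely, every Boolean adder of size $S$ and depth $D$ gives a basis-preserving out-of-place adder with Toffoli count $S$, Toffoli depth at most $D$, and $O(S)$ ancillas that are returned to $\ket0$.
\begin{proof}
On a basis input, the state after each operation is a basis state up to phase, and each measurement outcome has probability $1/2$. Fix a sequence of outcomes. It occurs for every input, so the resulting sequence of operations adds correctly. Ignoring phases, a Toffoli gate computes one product and every other operation is affine. We obtain a Boolean adder of depth $D$, and Theorems~\ref{theorem:shallow} and \ref{theorem:sublinear} apply.

The converse uses the uncomputation method of \cite{gidney2018}. Level by level, write the operands of each gate on two fresh qubits with CNOT gates, and write their product on a third with a Toffoli gate. Write the sum into the output register with CNOT gates. Then, in reverse order, erase each product qubit, apply a controlled-$Z$ gate to its two operand qubits if the outcome was $\ket-$, and clear these two qubits with CNOT gates.
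\end{proof}
\end{theorem}

By Corollary~\ref{corollary:main}, the optimal out-of-place Toffoli count in this class is asymptotic to $3n$ whenever $D-\log(n)\to\infty$ and $D=o(n)$. In particular, the leading constant of the out-of-place adder of \cite{gidney2020} cannot be improved within the class. The theorem does not cover Hadamard gates and small rotations \cite{takahashi2010}, non-binary encodings \cite{epperly2026}, or approximate addition. Some restriction of this kind is necessary: with teleportation, $n$ products can be prepared in parallel and then joined in $n$ rounds of measurement \cite{ghaderi2026}.

\section{Conclusion}

Exact Boolean addition needs $(3-o(1))n$ AND gates at every sublinear depth, and prefix circuits attain this once the depth exceeds $\log(n)$ by an unbounded amount. For prefix ANDs, for comparison, and for linear recurrences in arithmetic circuits, the trade-off between size and depth is exact in the ranges of Table~\ref{table:results}. For Boolean adders we have not proved the exact inequality $S+2D\geq3n$: Theorem~\ref{theorem:shallow} falls short of it by $D(D-1)/2$. Closing this gap remains open, as does finding the optimal constant for clean in-place quantum addition, where the upper bound of \cite{gidney2020} is $(5+o(1))n$.

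\end{document}
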